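# Distributed Synthesis against a Deadline: Convergence Rates for Guarded Non-Urgent Two-Player Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-urgent distributed interactive Markov chain, two players can tell each other their states by delaying handshakes. Hermanns, Krčál and Vester used this to compute the optimal probability of reaching a set of synchronisation states when time is unlimited. We ask how much of this value is lost under a deadline $t$. We answer the question for two-player non-urgent models that are *guarded*, meaning that synchronisation states are entered only by delay transitions. If the value is positive, the loss is always $\exp(-\Theta(t^\alpha))$ with $\alpha\in\{\frac12,\frac23,\frac34,\dots\}\cup\{1\}$. Each of these exponents occurs, and the exponent of a given model can be computed in exponential space. For the same class we decide whether the value is attained, and hence the qualitative and quantitative existence problems.

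## 1 Introduction

Distributed interactive Markov chains (distributed IMCs) were introduced by Hermanns, Krčál and Vester [7]. They model agents that run in continuous time, see only their local histories and communicate by handshakes. In a *non-urgent* model a player may postpone a handshake, so its timing can carry information. Two such players can therefore do almost as well as if they exchanged their states at every handshake.

This information is paid for with time. A player can revise its choice only at random moments, so an offer may be made late or stay open too long. Slower signalling makes such accidents rarer, but it conflicts with a deadline. For a finite system with a central controller, the probability lost by imposing a deadline $t$ is exponentially small in $t$. We ask what the corresponding law is for two distributed players.

**Example 1.** Two players each toss a private bit and then shake hands on a common guess of the parity of the two bits. A second handshake reveals whether the guess was right. After a right guess they win with probability $1/2$ and otherwise play again. After $k$ wrong guesses in a row they lose.

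Without a deadline the value is 1, since the players can reserve a long time slot for each pair of bits. Here is an informal estimate for a deadline $t$. With slots of length $\rho$, a guess is wrong with probability about $e^{-\rho}$, and the game outlasts the deadline with probability about $e^{-t/\rho}$. This suggests a loss of $e^{-\sqrt t}$.

The players can do better by using slots of length $\rho^{s}$ after $s-1$ wrong guesses in a row. The long slots are needed so rarely that the tail of the duration is essentially unchanged. The loss becomes $e^{-\rho^k}+e^{-t/\rho}$, which gives the exponent $k/(k+1)$. Can a cleverer code improve on this? Can other models produce other rates?

**Our contribution.** We consider two-player non-urgent models whose target consists of synchronisation states, as in [7]. We make one further assumption, *guardedness*: synchronisation states are entered only by delay transitions. For such models with positive value we prove three results.

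1. Every model has a *degree* $k\in\{1,2,\dots,\infty\}$ such that the loss under deadline $t$ is $\exp(-\Theta(t^{k/(k+1)}))$. Equivalently, coming within $\varepsilon$ of the value takes a deadline of $\Theta(\log^{1+1/k}(1/\varepsilon))$. Rates such as $\exp(-t^{0.6})$ or $\exp(-t/\log t)$ are impossible.
2. Every degree occurs. Example 1 has degree exactly $k$.
3. The degree is computable in exponential space. Within the same bound one can decide whether the value is attained. Thus the existence problems of [7] are decidable for this class; the algorithm given there solves the value problems.

The main step shows that a profile which beats one of these rates by a large enough constant factor in the exponent, at a single deadline, yields a finite certificate. The certificate can then be stretched in time to achieve the next rate.

## 2 Guarded Non-Urgent Models

### 2.1 Modules and strategies

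We recall the two-player non-urgent case of [7]. Each player controls a finite module with action transitions and exponentially distributed delay transitions. An action is private or shared. We call a shared action transition an *offer*. There are two kinds of local states.

- A *private state* has only private action transitions and delay transitions. If it has an action transition, the player must take one immediately. Otherwise its delay transitions race.
- A *synchronisation state* has some offers (possibly none), the idle choice $\varnothing$, and one delay transition, which is a self-loop. We call a firing of this loop a *tick*.

Every state has an outgoing transition, and private action transitions form no cycle. Let $\Lambda$ bound the total exit rate of every local state.

A player chooses an offer or $\varnothing$ when it arrives in a synchronisation state and at each tick. It holds that choice in between. As soon as the players hold offers with the same action, both transitions are taken; this is a *handshake*. A strategy is a measurable, possibly randomised function of the player's timed local history. A *profile* is a pair of strategies. The interleaving scheduler has no influence [7, Theorem 1], and we omit it.

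The target $T$ is a set of pairs of synchronisation states. We write $\Diamond^{\le t}T$ for the plays that enter $T$ by time $t$ and stay there for a positive time. The case $t=\infty$ is unbounded reachability.

**Definition 1.** A model is *guarded* if its initial states are private and every offer and every private action transition leads to a private state.

Guardedness says that getting ready for a handshake takes time. Any non-urgent model can be made guarded by inserting a delay before each synchronisation state, and this leaves the values below unchanged. Our results on rates are claimed only for guarded models. From now on, *model* means a guarded non-urgent two-player model with a target as above.

### 2.2 Rounds and values

Handshakes cut a play into *rounds*. Each round starts in a pair $z$ of private states, the first in $z_0$. A player's *solo run* is the local run it would have if no further handshake occurred. The two solo runs are independent given the past, and they determine the round. A solo run either arrives in a synchronisation state and stays there, or never arrives, which we denote by $\bot$. This defines the *arrival pair* $(x,y)$.

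A *policy* $\pi$ is a pure memoryless choice of private actions. Let $\mu^\pi_u$ be its arrival distribution from the local state $u$. The arrival distribution $\mu$ of an arbitrary strategy from $u$ has two properties.

- **(P1)** It is a convex combination of the $\mu_u^\pi$. Indeed, a linear function of $\mu$ is a mean-payoff objective in a finite Markov decision process (MDP), so some policy maximises it [10].
- **(P2)** The probability of arriving in $x\ne\bot$ after time $\theta$ is at least $e^{-\Lambda\theta}\mu(x)$. Indeed, $x$ is entered by a delay transition, and the duration of a race is independent of its winner.

Let $v$ be the least non-negative solution of

$$v(z)=\max_{\pi_1,\pi_2}\sum_{x,y}\mu^{\pi_1}_{z(1)}(x)\,\mu^{\pi_2}_{z(2)}(y)\,v(x,y),\qquad v(x,y)=\begin{cases}1&(x,y)\in T,\\ \max_{z'}v(z')&\text{otherwise.}\end{cases}\tag{1}$$

Here $z'$ ranges over the results of handshakes available in $(x,y)$, and $\max\emptyset=0$. These are the reachability equations of a finite MDP, essentially that of [7].

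By (P1) and induction on the number of rounds, no profile reaches $T$ from $z$ with probability above $v(z)$. Conversely, $v(z_0)$ can be approached [7, Proposition 2]; this also follows from Lemma 1 and Proposition 1 below.

An arrival pair is *open* if it is outside $T$ and has positive value, and *closed* otherwise. A pair of policies, or a handshake from an open pair, is *sound* if it attains the corresponding maximum in (1).

### 2.3 The deadline problem

Assume $v(z_0)>0$, and define

$$\operatorname{loss}^\sigma(z,t)=v(z)-\Pr\nolimits^\sigma_z(\Diamond^{\le t}T),\qquad \Delta(t)=\inf_\sigma\operatorname{loss}^\sigma(z_0,t).$$

The value is *attained* if $\operatorname{loss}^\sigma(z_0,\infty)=0$ for some $\sigma$. Fixing the random seeds shows that pure profiles suffice for both notions.

Success by time $t$ requires player 1 to arrive by time $t$. Hence (P1) and (P2) give

$$\Delta(t)\ge v(z_0)\,e^{-\Lambda t}.\tag{2}$$

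## 3 Only a Few Rates Are Possible

In this section we determine the possible asymptotics of $\Delta$.

**Theorem 1.** *Every guarded non-urgent two-player model with positive value has a degree $k\in\{1,2,\dots,\infty\}$ such that*
$$\Delta(t)=\exp\big(-\Theta(t^{k/(k+1)})\big)\qquad(t\to\infty).$$
*For $k=\infty$ the exponent is read as 1.*

### 3.1 Scripts and certificates

The player who completes a handshake can identify itself by its timing, but may remain unsure about the waiting player. We therefore work with *lines*. A line is a non-empty set $L=L_1\times L_2$ of pairs of private states, all of positive value, in which $L_1$ or $L_2$ is a singleton. Let $N$ be the number of lines. We identify $z$ with $\{z\}$.

A script describes one round without mentioning time. Intuitively, level $m$ stands for the time scale $\rho^m$, and a role of index $i\ge1$ is a player that has fallen behind at scale $\rho^i$.

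**Definition 2.** A *$k$-script* for a line $L$ has the following parts.

- There is a policy for each player $j$ and each start state $u\in L_j$.
- The *roles* are the pairs $(x,i)$, where $x$ is a synchronisation state that one of these policies can reach from its start state and $0\le i<k$. We call $i$ the *index*.
- There is a finite sequence of *events* $(\xi,e,m)$. Here $\xi=(x,i)$ is a role, $e$ is an offer of $x$ or $\varnothing$, and the *level* $m$ satisfies $i<m\le k$. Levels do not decrease along the sequence.

A role holds $e$ from such an event until its next event. Two roles of different players *meet* at the first event after which they hold offers with the same action. The result of that handshake is their *outcome*. A pair of roles is open if its pair of states is open.

To *freeze* a role at an event is to delete all its later events. An offer $e'$ is *exposed* at $E=(\xi,e,m)$ if some role, frozen at an earlier event while holding $e'$, meets $\xi$ at $E$. The *handshakes of $E$* combine $e$ with an exposed offer, provided that the pair of source states is open. Let $\operatorname{Out}(E)$ be the set of their results.

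A *ladder* is a list of distinct lines that includes $z_0$. Each *gap* between consecutive lines carries a level in $\mathbb N_0$. If $L'$ comes after $L$, let $\operatorname{up}(L,L')$ be the largest level of a gap between them. Otherwise let $\operatorname{up}(L,L')=0$. Then

$$\operatorname{up}(L,L'')\le\max\{\operatorname{up}(L,L'),\operatorname{up}(L',L'')\}.\tag{3}$$

**Definition 3.** A *$k$-certificate* is a ladder with gap levels below $k$, together with a $k$-script for each of its lines $L$, such that:

- **(C1)** The policies are sound at every $z\in L$.
- **(C2)** For each event $E$ of level $m<k$, the handshakes of $E$ are sound. If $\operatorname{Out}(E)$ is non-empty, it is in the ladder and $\operatorname{up}(L,\operatorname{Out}(E))\le m$.
- **(C3)** Every open pair of roles meets, in a sound handshake whose outcome $z'$ is in the ladder. If $i$ is the larger index and $m$ the level of the meeting, then
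$$\operatorname{up}(L,z')\le i,\qquad m\le 1+\max\{i,\operatorname{up}(z',L)\}.$$
- **(C4)** If $L$ is a singleton, then the policies reach a closed pair with positive probability, or some open pair of index-0 roles has an outcome that precedes $L$.

The certificate is *flat* if all gaps have level 0.

These conditions express a budget. A gap of level $m\ge1$ may be climbed only after an accident of probability about $e^{-\rho^m}$. A round of length $\rho^{m+1}$ must be paid for by such an accident, or by descending such a gap.

**Lemma 1.** *A 1-certificate exists.*

*Proof.* Fix a pure memoryless strategy of the MDP (1) that is optimal from every state. List the singleton lines by increasing length of a shortest path to $T$ under it. For each line use the optimal policies. Take the open pairs of roles one at a time, let the two roles make the offers of the optimal handshake, and then let both choose $\varnothing$. Condition (C2) is vacuous, and the others hold by construction. ∎

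### 3.2 From certificates to rates and back

**Proposition 1.** *If a $k$-certificate exists, then $\Delta(t)\le\exp(-\Omega(t^{k/(k+1)}))$.*

*Proof sketch.* Events of level $m$ are performed in slots of length $\rho^m$. Before each planned handshake, one player probes for offers left open by accident. Both players then know from the time of a handshake whether it was planned. The ladder yields an exponential supermartingale. The full proof is in Appendix A.

**Proposition 2.** *For each model and each $k\ge2$ there is a constant $C$ with the following property. If $\Delta(t)\le\exp(-Ct^{(k-1)/k})$ for some $t\ge1$, then a $k$-certificate exists.*

*Proof sketch.* We order the lines by their best trade-off between loss and time. Scripts are sampled from the solo runs of nearly optimal profiles. Delaying or freezing a run until time $\theta$ costs at most a factor $e^{-\Lambda\theta}$ in probability, so these profiles must also cope with the altered runs. The full proof is in Appendix B.

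Let $Q$ be the number of sets of offers, and put $k_0=N(Q+1)+1$.

**Proposition 3.** *If a $k_0$-certificate exists, then $\Delta(t)\le e^{-\Omega(t)}$. If a flat one exists, then a single profile $\sigma$ satisfies $\operatorname{loss}^\sigma(z_0,t)\le e^{-\Omega(t)}$, and so attains the value.*

*Proof sketch.* Some long range of levels contains no gap level. Two levels in this range use the same set of first offers, and these offers can be repeated indefinitely. The full proof is in Appendix C.

*Proof of Theorem 1.* If a $k_0$-certificate exists, Proposition 3 and (2) give degree $\infty$. Otherwise, by Lemma 1, some $k<k_0$ admits a $k$-certificate but no $(k+1)$-certificate. Apply Proposition 1 to $k$ and Proposition 2 to $k+1$. ∎

## 4 Every Degree Occurs

We now formalise Example 1 as a model $\mathcal G_k$. All rates are 1. In stage $s\in\{1,\dots,k\}$, each player $j$ starts in a private state $a_s$ and proceeds as follows.

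1. A race chooses a fair bit $b_j$ and leads to a synchronisation state.
2. The player can offer either guess $c\in\{0,1\}$. The offer leads to the private state $(s,b_j,c)$.
3. A delay leads to another synchronisation state. For player 1, this is a race that chooses a further fair bit $d$.
4. The shared actions are now triples $(b_1,b_2,d)$. Each player can offer those that agree with its own bits, so only the true triple can be taken.

If $c\ne b_1\oplus b_2$, this handshake takes both players to $a_{s+1}$, where $a_{k+1}$ is a sink. Otherwise it takes them to $a_1$ if $d=0$ and to $f$ if $d=1$. From $f$, a delay leads to a final synchronisation state. The target is the pair of final states.

We also write $a_s$ and $f$ for the corresponding pairs, and set $z_0=a_1$. An *$s$-pair* is a pair $((s,b_1,c),(s,b_2,c))$. It is *right* if $c=b_1\oplus b_2$ and *wrong* otherwise. The wrong $k$-pairs and $a_{k+1}$ have value 0. The other pairs just named have value 1.

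**Theorem 2.** *The model $\mathcal G_k$ has degree $k$. Started in $f$, it has degree $\infty$.*

*Proof.* The second claim is immediate. For the first, we use Propositions 1 and 2.

*There is a $k$-certificate.* The first segment of the ladder lists $f$, then all right pairs, then $a_1$. For $1\le s<k$, segment $s+1$ lists $a_{s+1}$ and then all lines of $s$-pairs that contain a wrong pair. The gap before segment $s+1$ has level $s$. All other gaps have level 0.

Each script takes the open pairs of roles one at a time, in order of their larger index $i$. The two roles make matching offers and then choose $\varnothing$. In the script for $a_s$ they make the right guess, at level $\max\{s,i+1\}$. In the script for a line of $s$-pairs they offer the true triple, at level $i+1$. The script for $f$ has no events.

For $a_s$, an event of level below $k$ exists only if $s<k$. Its handshakes are then sound, and a non-empty $\operatorname{Out}(E)$ lies in segment 1 or $s+1$. This gives (C2). Each outcome $z'$ is a right pair, so it precedes $a_s$ and $\operatorname{up}(z',a_s)=s-1$. This gives (C3) and (C4).

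For a line $L$ of $s$-pairs, each outcome and each non-empty $\operatorname{Out}(E)$ is one of $f,a_1,a_{s+1}$, and $\operatorname{up}$ from $L$ to it is 0. Condition (C4) is witnessed by $f$ or $a_{s+1}$. Condition (C1) is trivial throughout.

*There is no $(k+1)$-certificate.* Suppose there is one. By (C3), every outcome $z'$ of an open pair of index-0 roles for $L$ has $\operatorname{up}(L,z')=0$. Such outcomes lead from a right pair to $a_1$, from a wrong $s$-pair to $a_{s+1}$, and from $a_s$ to an $s$-pair. Downward induction on $s$ and (3) show that $\operatorname{up}(z,a_1)=0$ whenever $z$ is an $a_s$ or an $s$-pair in the ladder.

We show by induction that $a_s$ is in the ladder with $\operatorname{up}(a_1,a_s)\le s-1$, and derive a contradiction at $s=k$. The claim holds for $s=1$. Assume it for $s$. Each outcome $z'$ of the four pairs of index-0 roles for $a_s$ has $\operatorname{up}(z',a_s)\le s-1$, by (3). Hence all four pairs meet by level $s$.

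Some event of level at most $s$ has a wrong guess among its handshakes. This is clear if one of the four meetings is wrong. Otherwise let $E$ be the earliest meeting, where $E$ is an event of $\xi$, the partner is $\zeta$, and the action is $c$. The two index-0 roles $\bar\xi,\bar\zeta$ with the opposite bits meet later, also on $c$. Freeze $\zeta$ at $E$. It then meets $\bar\xi$ on $c$, after $E$ and no later than the meeting of $\bar\xi$ and $\bar\zeta$. That guess is wrong.

For $s=k$ this handshake is unsound, contradicting (C2). For $s<k$, (C2) gives a line $L'$ in the ladder that contains a wrong $s$-pair and has $\operatorname{up}(a_s,L')\le s$. One of its index-0 outcomes is $a_{s+1}$, so $\operatorname{up}(a_1,a_{s+1})\le s$ by (3). ∎

## 5 Decidability Results

The existence problem of [7] asks whether some profile reaches $T$ with probability at least a given rational $p$.

**Theorem 3.** *For guarded non-urgent two-player models with positive value, the degree is computable in exponential space. Attainment of the value and the existence problem are decidable in exponential space. If the value is attained, the degree is $\infty$.*

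We need one more proposition, proved in Appendix D.

**Proposition 4.** *If the value is attained, then a flat $k$-certificate exists for every $k$.*

*The algorithm.* Compute $v$ from the exponential-size MDP (1). For $k\le k_0$, search for a $k$-certificate, or a flat one, as follows. Guess the ladder. For each of its lines, guess the policies and then the events one at a time, storing only:

- the current level and the choice held by each role;
- the pairs of roles that have met, and whether (C4) has been witnessed;
- for each role $\xi$, the set $H_\xi$ of offers held by frozen roles that have not yet met $\xi$.

At an event $(\xi,e,m)$ with $e\neq\varnothing$, the exposed offers are those in $H_\xi$ with the action of $e$. Check (C2) and remove them from $H_\xi$. Record the new meetings and check (C3). Then add $e$ to $H_\zeta$ for each role $\zeta$ of the other player that has not met $\xi$. Accept the script once all open pairs have met and (C4) holds.

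*Correctness of the algorithm.* The stored data determine the conditions of Definition 3. They take exponential space, since $N$ and $k_0$ are at most exponential. Savitch's theorem removes the nondeterminism.

The proof of Theorem 1 determines the degree from the answers. By Propositions 3 and 4, the value is attained exactly when a flat $k_0$-certificate exists, and then the degree is $\infty$. Finally, the threshold $p$ can be met exactly when $v(z_0)>p$, or $v(z_0)=p$ and the value is attained. (For value 0 the existence problem is trivial.) This proves Theorem 3. ∎

## 6 Discussion and Conclusion

For guarded non-urgent models with two players, the cost of communicating by waiting is described by one computable integer, or $\infty$. The same certificates decide whether the value can be achieved exactly.

The closest earlier work is [7]. The model, the reduction of the unbounded value to an MDP, and the use of signalling slots separated by silent slots all come from there. That paper does not consider deadlines. Time-bounded reachability has been studied extensively under full observation, for instance in [11]. In games with causal memory, processes exchange their knowledge at no cost when they synchronise [4, 5]. Our results measure the cost of implementing such an exchange by timing.

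Information theory has studied the capacity and error exponents of one-way timing channels with exponential delays [1, 2]. Here the channel is used interactively a random number of times, and an error can change the players' future options.

Several ingredients have well-known relatives. Ladders resemble progress measures for parity games [9], and weighting level $m$ by $\rho^m$ follows the usual translation from parity to mean-payoff games [8]. Freezing a run is an indistinguishability argument of the kind used for coordinated attack [6]. Theorems that restrict asymptotic exponents to a countable set are known for max-plus automata [3] and vector addition systems with states [12].

We have not settled the unguarded case. There a player may make an offer immediately after a handshake or a private decision, and (P2) fails. We also have no lower bound matching the exponential-space algorithm.

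## A Proof of Proposition 1

We first bound the loss of any profile that respects the budget of a ladder. We then construct such a profile from a certificate.

### A.1 Timetables

Fix $\rho\ge2$. A *timetable* divides the time from the start of a round into *slots* of non-decreasing levels $m\ge1$. A slot of level $m$ lasts $\rho^m$, and there are at most $S$ slots per level.

The players maintain a common line $L$ of a ladder, which contains the start pair of the current round. Each follows its policy for $L$, chooses $\varnothing$ on arrival, and acts at its ticks according to the timetable of $L$. The slot in which the handshake occurs names the next line. Wherever no behaviour is specified, it is arbitrary.

A player *misses* a slot if its solo run has no tick in it. Let $I$ be the supremum of the levels of slots missed by either player, or 0 if none is missed.

Under a policy, the arrival time is an absorption time in a finite Markov chain. A player that arrives by time $\rho^i/2$ is present during the second half of every slot of level $i$. A union bound therefore gives constants $c_0,C_0>0$, depending only on the model and $S$, such that

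$$\Pr(\text{someone arrives after time }t)\le C_0e^{-c_0t},\qquad \Pr(\text{both arrive},\ I\ge i)\le C_0e^{-c_0\rho^i}\quad(i\ge1).\tag{4}$$

**Lemma 2.** *There are $\rho_0,c,C>0$, depending only on the model and $S$, such that the following holds for $\rho\ge\rho_0$ and $h\in\{1,2,\dots,\infty\}$. Suppose that the policies are sound and all gap levels are at most $h$. Call a round* regular *if its arrival pair is open and $I<h$. Suppose also that:*

- **(T1)** *Every regular round ends in a sound handshake. Its slot, of level $m$ say, names a line $L'$ of the ladder that contains the result, and*
$$\operatorname{up}(L,L')\le I,\qquad m\le1+\max\{I,\operatorname{up}(L',L)\}.$$
- **(T2)** *For $I=0$, this $L'$ is a singleton determined by $L$ and the arrival pair. If $L$ is a singleton, some arrival pair of positive probability is closed or has this $L'$ before $L$.*

*Then the profile satisfies $\operatorname{loss}(z_0,C\rho^{h+1})\le Ce^{-c\rho^h}$ if $h<\infty$, and $\operatorname{loss}(z_0,t)\le e^{-\Omega(t)}$ if $h=\infty$.*

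*Proof.* Let $p$ be the least positive probability of an arrival pair under any policies, and put $q=(p/2)^N$. If $L$ is a singleton in position $n\ge1$ of the ladder, set $\psi(L)=1-(p/2)^n$. For other lines set $\psi(L)=1$. Thus $\frac12\le\psi\le1$.

Average $\psi(L')$ over the arrival pairs, using the $L'$ of (T2) and counting closed pairs as 0. For a singleton in position $n$, the average is at most $1-p(p/2)^{n-1}$. For any other line it is at most $1-q$. In both cases it is at most $(1-q)\psi(L)$.

Choose $\beta>0$ with $(N+1)\beta\le c_0/2$ and $e^\beta(1-q)\le1-3q/4$. Put $B=2S/\beta$. Let $W(L)$ be the sum of $\rho^g$ over the gaps before $L$ whose level $g$ is positive, and let $\Psi(L)=\psi(L)e^{\beta W(L)}$.

A regular round that ends at level $m$ has duration $\tau\le2S\rho^m$, so $\tau/(B\rho)\le\beta\rho^{m-1}$. Consider
$$Y=\tau/(B\rho)+\beta\,(W(L')-W(L)).$$
If $m-1>I$, then by (T1) the round descends a gap of level at least $m-1$, and $Y\le0$. Otherwise (T1) gives $Y\le\beta$ for $I=0$, and $Y\le(N+1)\beta\rho^I$ for $I\ge1$.

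Choose $\rho_0\ge2$ with $\sum_{i\ge1}C_0e^{-c_0\rho_0^i/2}\le q/8$. By (4), from every start pair in $L$,
$$\mathbb E\big[e^{\tau/(B\rho)}\Psi(L');\ \text{regular}\big]\le e^{\beta W(L)}\big((1-\tfrac{3q}4)\psi(L)+\tfrac q8\big)\le(1-\tfrac q2)\Psi(L).$$
Let $\tau_n$ be the total duration of the first $n$ rounds. Iterating gives

$$\sum_{n\ge0}\mathbb E\big[e^{\tau_n/(B\rho)};\ \text{the first }n\text{ rounds are regular}\big]\le4\Psi(z_0)/q.\tag{5}$$

In particular, there is almost surely a first irregular round. Until then all policies and handshakes are sound, so the value of the arrival pair is a bounded martingale. The arrival pair of the first irregular round therefore has expected value $v(z_0)$.

This pair has value 0, or lies in $T$, or is open with $I\ge h$. If it lies in $T$, the play stays there for a positive time, because players choose $\varnothing$ on arrival. So the loss at deadline $2t$ is at most the probability that this round is open with $I\ge h$, starts after time $t$, or has an arrival more than $t$ after its start. By (4) and (5),
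$$\operatorname{loss}(z_0,2t)\le\frac{4\Psi(z_0)}q\Big(C_0e^{-c_0\rho^h}+e^{-t/(B\rho)}+C_0e^{-c_0t}\Big).$$
For $h=\infty$ the first term is 0. For finite $h$, use $\Psi(z_0)\le e^{c_0\rho^h/2}$ and take $t=c_0B\rho^{h+1}\ge\rho^h$. ∎

### A.2 Performing a script

We turn a $k$-script into a timetable. Each level $m\le k$ begins with a *withdrawal slot*. Then each event $E=(\xi,e,m)$ with $e\ne\varnothing$ gets a *block* of level-$m$ slots:

- first a *probe* slot, in which $\xi$ offers $e$, followed by a withdrawal slot;
- then, for each role $\zeta$ that meets $\xi$ at $E$ while holding $e'$, a *window* of two slots, followed by a withdrawal slot. In the first slot of the window $\zeta$ offers $e'$, and in the second $\xi$ offers $e$.

A probe names the line $\operatorname{Out}(E)$. Both slots of a window name the outcome of its two roles.

Consider a tick of a player in state $x$ during a slot of level $m$. Let $i$ be the level of the last slot it missed, or 0 if there is none. If $i=m$, or if this is a withdrawal slot, the player chooses $\varnothing$. Otherwise it acts in the role $(x,i)$: it makes the offer if the slot belongs to this role, and repeats its previous choice if not.

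All slots of a role have levels above its index. Hence a player acting in a role has carried out all earlier slots of that role.

**Lemma 3.** *Every handshake is of one of two kinds.*

1. *It occurs in the window of the two roles in which the offers were made, and it is the handshake of their meeting.*
2. *It occurs in the probe of an event $E$ of level $m\le I$, and the waiting offer is exposed at $E$.*

*Proof.* Suppose the handshake has action $a$ and is completed by role $\xi$ in slot $s_1$. Let $s_2<s_1$ be the last slot in which the waiting player made its offer on instruction, in role $\zeta$. Since no handshake occurred earlier:

- (i) $\xi$ has no slot with action $a$ strictly between $s_2$ and $s_1$;
- (ii) if $\xi$ and $\zeta$ have a window, its second slot comes after $s_2$.

Let $s_1$ and $s_2$ lie in the blocks of events $E_1$ and $E_2$, so $E_2\le E_1$. Freeze $\zeta$ at $E_2$, where it holds the waiting offer. It then meets $\xi$ at some event $F\le E_1$.

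Suppose $F\le E_2$. Then the roles also meet at $F$ without freezing. By (ii), $F=E_2$, so they meet on $a$. Let $w$ be the slot of $\xi$ in their window. By (ii) and (i), $s_2<s_1\le w$, so all three slots lie in one block. One of the two roles has only its window slot in this block. If it is $\xi$, then $s_1=w$. If it is $\zeta$, then $w$ directly follows $s_2$, and again $s_1=w$. This is the first kind.

Suppose $F>E_2$. Then $F$ is an event of $\xi$ with action $a$, and the waiting offer is exposed at $F$. By (i) and $F\le E_1$, the slot $s_1$ is the probe of $F$. The waiting player missed the withdrawal slot directly before it, which has the same level. This is the second kind. ∎

Now apply Lemma 2 with $h=k$. In a regular round, the roles that the players have after level $k-1$ carry out all their slots. They have a window by (C3), so a handshake occurs.

For a handshake of the first kind, both indices are at most $I$, and (C3) gives (T1). For the second kind, $m\le I<k$, and (C2) gives (T1). If $I=0$, the handshake is the meeting of the index-0 roles, and (C4) gives (T2).

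Thus $\Delta(C\rho^{k+1})\le Ce^{-c\rho^k}$ for all real $\rho\ge\rho_0$, which proves Proposition 1. ∎

## B Proof of Proposition 2

We first show how to sample a script from a profile. We then choose the ladder and the profiles.

### B.1 Sampling a script

Fix a pure profile $\sigma$ and a deadline $t\le\infty$. For a pair of solo runs of the first round, let $(x,y)$ be the arrival pair and $\tau$ the time of the handshake, with $\tau=\infty$ if there is none. Define the *remaining loss* $r\ge0$ as follows.

- If $(x,y)$ is closed, then $r=0$.
- If it is open and there is no handshake by time $t$, then $r=v(x,y)$.
- Otherwise $r=v(x,y)-v(z')+\operatorname{loss}^{\sigma'}(z',t-\tau)$. Here $z'$ is the result of the handshake, and $\sigma'$ is the continuation of $\sigma$ after the two local histories, with time reset to 0.

Let $\mu_1,\mu_2$ be the arrival distributions from $z$, and put $\operatorname{reg}(z)=v(z)-\sum_{x,y}\mu_1(x)\mu_2(y)v(x,y)\ge0$. Conditioning on the first round gives

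$$\operatorname{loss}^\sigma(z,t)\ge\operatorname{reg}(z)+\mathbb E_z\,r.\tag{6}$$

Let $\gamma>0$ be a lower bound on all positive values in (1), and on the amount by which any unsound choice falls short of the maximum. At an open pair, $r<\gamma$ implies that a sound handshake occurs by time $t$.

A solo run is *frozen* after its $n$-th delay transition by deleting all later delay transitions and the steps that follow them.

**Lemma 4.** *There is $M\ge1$, depending only on the model and $k$, with the following property. Let $L$ be a line, let $0\le b<\gamma/M$, and let $0=\theta_0<\dots<\theta_{k-1}<\theta_k=\infty$. If $L$ is a singleton, let $A$ be a set of pairs of solo runs of probability $\eta>0$. Otherwise let $\eta=1$. Suppose that*

$$\operatorname{reg}(z)+\mathbb E_z(r-b)^+\le2\eta b\qquad\text{for all }z\in L.\tag{7}$$

*Then there are policies satisfying (C1), and for each role $\xi=(x,i)$ a solo run $\omega_\xi$ of $\sigma$ that arrives in $x$ after time $\theta_i$, such that:*

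- **(a)** *$r(\omega_\xi,\omega_\zeta)\le Mbe^{3\Lambda\theta_i}$ for roles of different players with larger index $i$.*
- **(b)** *If $\omega'$ is a frozen version of $\omega_\zeta$ and $\tau(\omega_\xi,\omega')\le\theta_m$ with $m<k$, then $r(\omega_\xi,\omega')\le Mbe^{3\Lambda\theta_m}$.*
- **(c)** *If $L$ is a singleton, then the policies reach a closed pair with positive probability, or the runs of some open pair of index-0 roles lie in $A$.*

*Proof.* The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on the model.

*Policies.* Write each arrival distribution as a mixture of policies, using (P1). If $L$ is not a singleton, choose a policy of largest weight for each start state, and set $w_1=w_2=1$.

If $L$ is a singleton, choose an arrival pair $(x^*,y^*)$ such that $A^*=A\cap\{\text{arrival in }(x^*,y^*)\}$ has probability $\gtrsim\eta$. Set $w_1=\mu_1(x^*)$ and $w_2=\mu_2(y^*)$. Choose the policies that contribute most to $w_1$ and $w_2$. They reach $(x^*,y^*)$ with positive probability.

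In both cases $w_1w_2\gtrsim\eta$, and each chosen policy of player $j$ has weight $\gtrsim w_j$. So every state that it reaches has probability $\gtrsim w_j$ under $\sigma$, from the same start state. An unsound pair of chosen policies would give $\operatorname{reg}(z)\gtrsim\eta\gamma$. For large $M$ this contradicts (7), so (C1) holds.

*Runs.* For a role $(x,i)$, take a start state whose policy reaches $x$. Draw a solo run of $\sigma$ from there, conditioned on arriving in $x$ after $\theta_i$. By (P2), its density with respect to the unconditioned run is $\lesssim e^{\Lambda\theta_i}/w_j$.

Draw all runs independently, with one exception. If $L$ is a singleton and $(x^*,y^*)$ is open, draw the runs of $(x^*,0)$ and $(y^*,0)$ jointly, conditioned on $A^*$. This ensures (c). Their joint density is $\lesssim1/\eta$, and their marginal densities are $\lesssim w_2/\eta$ and $\lesssim w_1/\eta$.

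Take any two roles of different players, with larger index $i$. Their start states form a pair $z\in L$, since $L$ is a product. In every case their joint density with respect to the solo runs from $z$ is $\lesssim e^{2\Lambda\theta_i}/\eta$. By (7), the sampled $(r-b)^+$ has expectation $\lesssim be^{2\Lambda\theta_i}$.

*Frozen runs.* For $m<k$, the function $F=(r-b)^+\mathbf 1\{\tau\le\theta_m\}$ depends only on the runs up to time $\theta_m$. Let $\omega^n$ be $\omega$ frozen after its $n$-th delay transition. Given that this transition occurs by $\theta_m$, and given the history up to it, it is the last one by $\theta_m$ with probability at least $e^{-\Lambda\theta_m}$. Summing over the transitions that occur by $\theta_m$, we get
$$\mathbb E_z\sum_nF(\omega_1,\omega_2^n)\le e^{\Lambda\theta_m}\,\mathbb E_zF(\omega_1,\omega_2),$$
and likewise with the players exchanged. Only roles of index below $m$ can shake hands by $\theta_m$. The sampled sum therefore has expectation $\lesssim be^{3\Lambda\theta_m}$. Freezing after $\theta_m$ gives no further values of $F$.

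The number of expectations just bounded depends only on the model and $k$. For large $M$, Markov's inequality gives (a) and (b) simultaneously with positive probability. If $b=0$, they hold almost surely. ∎

Almost surely the sampled runs have pairwise distinct delay-transition times, and finitely many of them in each bounded interval. Suppose that the runs of every open pair of roles shake hands. We then obtain the *sampled script*. Its events are the choices that the runs make in synchronisation states, in chronological order, up to the last of these handshakes. A choice made in $(\theta_{m-1},\theta_m]$ has level $m$. Roles, frozen or not, meet in the script exactly when the corresponding runs shake hands.

We use one observation about this script.

**(O)** Let $E$ be an event of $\xi$ at time $\tau\le t$. For each pair in $\operatorname{Out}(E)$, select a frozen run that produces it. Then a single pure profile has, from each of these pairs and with deadline $t-\tau$, loss at most the corresponding $r$.

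Indeed, the player of $\xi$ has the same local history in all these cases, and hence the same continuation. The other player selects its continuation according to its new local state.

### B.2 The ladder

Suppose that $\Delta(t_0)\le\exp(-Ct_0^{(k-1)/k})$ with $t_0\ge1$. Put $R=t_0^{1/k}$ and $\ell=CR^{k-1}$. For a line $L$ define
$$\Phi(L)=\inf_{0\le t<\infty}\ \inf_{\sigma\text{ pure}}\ \Big(\max_{z\in L}\operatorname{loss}^\sigma(z,t)+e^{-\ell}\Big)e^{t/R}.$$
Then $\Phi>0$ and $\Phi(z_0)\le2e^{-(C-1)R^{k-1}}$. Set $\theta_0=0$ and
$$\kappa_m=\ln(M+2)+3\Lambda\theta_m\quad(m<k),\qquad\theta_{m+1}=\theta_m+(N+1)R\kappa_m\quad(m<k-1).$$
We have $\kappa_m=O(R^m)$, with constants independent of $R\ge1$ and of $C$. Fix $C$ so large that $\Phi(z_0)e^{N\kappa_{k-1}}<\gamma$.

Sort all lines by increasing $\Phi$. The *width* of a gap is the difference of $\ln\Phi$ across it. Discard everything beyond the first gap after $z_0$ of width above $\kappa_{k-1}$, if there is one. Give each remaining gap the least level $m<k$ such that its width is at most $\kappa_m$, or level $k-1$ if there is no such $m$.

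Every line $L$ of this ladder satisfies $\Phi(L)e^{\kappa_{k-1}}<\gamma$. Moreover, for every line $L'$ and every $m<k$,

$$\Phi(L')\le\Phi(L)e^{\kappa_m}\ \Longrightarrow\ L'\text{ is in the ladder and }\operatorname{up}(L,L')\le m.\tag{8}$$

### B.3 The scripts

Let $\delta=\mathbb E\min\{1,Z/R\}$, where $Z$ is exponential with rate $\Lambda$, and let $\varepsilon=\delta/3$. For a line $L$ of the ladder, choose $t$ and $\sigma$ within a factor $1+\varepsilon$ of the infimum $\Phi(L)$. Put $b=\Phi(L)e^{-t/R}$ and $\tilde r=r+e^{-\ell}$. Then $b<\gamma/(M+2)$, and (6) gives
$$\operatorname{reg}(z)+\mathbb E_z\tilde r\le(1+\varepsilon)b\qquad(z\in L).$$
In particular $e^{-\ell}\le2b$. If $L$ is not a singleton, this already gives (7).

Suppose $L=\{z\}$. Let $A$ be the event that the arrival pair is closed, or that the handshake leads to a singleton line $z'$ with $\Phi(z')<\Phi(z)$. Let $\eta$ be its probability.

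Outside $A$, either $r\ge\gamma\ge2b$, or there is a sound handshake by time $t$ and
$$\tilde r\ge\Phi(z')e^{-(t-\tau)/R}\ge be^{\tau/R}.$$
So outside $A$ we have $\tilde r-b\ge b\min\{1,\tau/R\}$. By guardedness, $\tau$ stochastically dominates $Z$. Using $(\tilde r-b)^+=\tilde r-b+(b-\tilde r)^+$, we obtain
$$(\delta-\eta)b\le\operatorname{reg}(z)+\mathbb E_z(\tilde r-b)^+\le(\varepsilon+\eta)b.$$
It follows that $\eta\ge\varepsilon>0$, and (7) holds.

Now apply Lemma 4. It gives (C1), and (c) gives (C4). The bounds (a) and (b) imply $\tilde r\le be^{\kappa_i}$ and $\tilde r\le be^{\kappa_m}$, respectively. Both are below $\gamma$, so at open pairs these handshakes occur by time $t$ and are sound. In particular, the sampled script is defined.

For an event $E$ of level $m<k$ with $\operatorname{Out}(E)\neq\emptyset$, observation (O) gives
$$\Phi(\operatorname{Out}(E))\le be^{\kappa_m}e^{t/R}=\Phi(L)e^{\kappa_m}.$$
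Together with (8), this proves (C2).

Finally, let an open pair of roles with larger index $i$ meet at time $\tau$ and level $m$, with outcome $z'$. Then
$$\Phi(z')\le be^{\kappa_i}e^{(t-\tau)/R}=\Phi(L)e^{\kappa_i-\tau/R}.$$
By (8), $z'$ is in the ladder and $\operatorname{up}(L,z')\le i$. If $m\ge i+2$, then $\tau>\theta_{m-1}\ge(N+1)R\kappa_{m-2}$, and hence
$$\ln\Phi(L)-\ln\Phi(z')>N\kappa_{m-2}.$$
Some gap between $z'$ and $L$ is therefore wider than $\kappa_{m-2}$, and so has level at least $m-1$. This proves (C3). ∎

## C Proof of Proposition 3

Fix a $k_0$-certificate. It has fewer than $N$ gaps. So for some $g\in\{0,Q+1,\dots,(N-1)(Q+1)\}$, no gap level lies in $(g,g+Q+1]$. Call a gap *big* if its level exceeds $g$. Note that $g+Q+1<k_0$.

**A repeatable set of offers.** Fix a line $L$ of the ladder. For $g\le i\le g+Q$, let $D_i$ be the set of offers that some role of index $i$ makes at level $i+1$ as its first offer with that action. There are indices $i<n$ in this range with $D_i=D_n$. Call this set $D$.

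For $e\in D$, let $E_e$ be the corresponding event of the index-$n$ role. Let $H$ be the set of all offers made at levels up to $n$. Since $i+1\le n$, we have $D\subseteq H$.

A role of index $n$ has no events before level $n+1$. Hence every offer of the other player in $H$ with the action of $e$ is exposed at $E_e$. By (C2) and the choice of $g$:

**(R)** Every handshake from an open pair that combines $e\in D$ with an offer in $H$ is sound. Its result lies in the line $\operatorname{Out}(E_e)$ of the ladder, and $\operatorname{up}(L,\operatorname{Out}(E_e))\le g$.

Call an open arrival pair an *exit pair* if it has a sound handshake to a singleton $z'$ of the ladder with $\operatorname{up}(z',L)>g$. Fix one such *exit handshake* for it.

For any other open pair, (C3) shows that roles with larger index $j$ meet by level $1+\max\{j,g\}$. In particular, its two roles of index $n$ meet at level $n+1$. So its two states have offers in $D$ with a common action.

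**The timetable.** Let $h\ge k_0$, and change the level of every big gap to $h$. Levels $1,\dots,n$ of the timetable for $L$ are as in Appendix A.2.

Each level $m$ with $n<m\le h$ starts with a withdrawal slot. Then, for each ordered pair $(e,e')$ of offers in $D$ that belong to different players and have the same action, it has three slots:

1. A player in the source state of $e$ offers $e$, provided that the last slot it missed has level $m-1$. This slot names $\operatorname{Out}(E_e)$.
2. A player in the source state of $e'$ offers $e'$. This slot names $\operatorname{Out}(E_{e'})$.
3. Both withdraw.

Level $h+1$ starts with a withdrawal slot. It then has, for each exit pair, a window for its exit handshake followed by a withdrawal slot. The window names the result of that handshake, and players use it regardless of earlier misses.

As before, a player without an instruction repeats its choice, and a player that misses a slot chooses $\varnothing$ for the rest of that level. The number of slots per level is bounded independently of $h$.

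**Verification of (T1) and (T2).** Consider a regular round. We first show that a handshake occurs. An exit pair shakes hands at level $h+1$ at the latest. For any other open pair there are two cases.

- If $I<n$, the players' final roles meet by level $1+\max\{I,g\}\le n$.
- If $n\le I<h$, some player has missed a slot of level $I$, and nobody misses one of level $I+1$. A common action in $D$ gives a handshake by that level.

Now let $m$ be the level of the handshake.

- If $m\le n$, then Lemma 3, (C2) and (C3) give (T1) for the original gap levels, with $\operatorname{up}(L,L')\le n$. So no big gap is climbed, and raising the big gaps preserves (T1).
- If $n<m\le h$, then $I\ge m-1$. Otherwise all old offers would have been withdrawn, and at most one player would offer in each group of three slots. Since $m-1\ge g$, property (R) gives (T1).
- If $m=h+1$, nobody misses a slot of this level, so the handshake is the exit handshake. It descends a gap of level $h$, which gives (T1).

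If $I=0$, the round ends with the outcome of the index-0 roles when these meet by level $n$. Otherwise it ends with the exit handshake, whose result precedes $L$. So (C4) gives (T2).

Lemma 2 with $\rho=\rho_0$ now gives $\Delta(C\rho_0^{h+1})\le Ce^{-c\rho_0^h}$ for all $h\ge k_0$, with constants independent of $h$. Since $\Delta$ is non-increasing, $\Delta(t)\le e^{-\Omega(t)}$.

If the certificate is flat, there are no big gaps and no exit pairs. The same construction then works with $h=\infty$, and Lemma 2 gives the second claim. ∎

## D Proof of Proposition 4

Call a line *perfect* if a single pure profile has loss 0 from all its pairs, with $t=\infty$. By assumption, $z_0$ is perfect. For a perfect singleton $z$, let $d(z)$ be the least $n$ such that some such profile reaches $T$ in round $n$ with positive probability. The ladder lists the perfect singletons by increasing $d$, followed by the other perfect lines. All gaps have level 0.

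For a perfect line $L$, take a witnessing profile. If $L=\{z\}$, take one that realises $d(z)$. By (6), $\operatorname{reg}=0$ and $r=0$ almost surely, so (7) holds with $b=0$.

For $L=\{z\}$, let $A$ be the event that the arrival pair is closed or that the handshake leads to a perfect singleton with smaller $d$. After a handshake from an open pair, the continuation almost surely has loss 0. Hence $A$ has positive probability, by the choice of the profile.

Sample as in Lemma 4. Properties (a) and (b) hold almost surely with $r=0$, so the runs of every open pair of roles shake hands at a finite time. The law of the runs of index at most $i$ depends only on $\theta_0,\dots,\theta_i$. We can therefore choose $\theta_1,\dots,\theta_{k-1}$ in turn, so that for each $i<k-1$ all open pairs of index at most $i$ shake hands by $\theta_{i+1}$ with probability at least $1-1/k$. With positive probability these $k-1$ events all occur. Fix such a sample.

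In the sampled script, every open pair with larger index $i$ meets at level $i+1$. All handshakes in (C2) and (C3) have $r=0$ and are thus sound. By (O), the lines they produce are perfect. This proves (C2) and (C3). Lemma 4 gives (C1), and (c) gives (C4). ∎
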